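# Spinning Tops Follow a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nash clusters of empirical games tend to be widest at intermediate strength, and population-based training in these games succeeds only above a critical population size. We derive a law governing both phenomena for games in which expected results are ordered by skill and individual results fluctuate independently. Sample $n$ strategies with skill density $p$. Let $\sigma$ be the noise in a result and $\lambda$ the marginal value of skill, and put $w=(np\sigma/\lambda)^{2/3}$. The equilibrium among strategies of skill at most $s$ has support $(\kappa+o(1))w(s)$, with a universal constant $\kappa\approx1.012$. Away from the bottom of the skill range, every Nash cluster at level $s$ has between $0.4\,w(s)$ and $1.1\,w(s)$ members. The population needed to train past level $s$ has the order of the largest width below $s$. In these games the spinning top is therefore the outline of the distribution from which strategies were sampled.

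## 1 Introduction

Czarnecki et al. [1] proposed that the strategy spaces of real games resemble spinning tops. They measured the width of the top by *Nash clustering*, which repeatedly removes the support of a Nash equilibrium. In nine games the clusters were largest in the middle of the skill range, and training typically stopped cycling once the population passed a critical size. Sanjaya, Wang and Yang [2] found the same behaviour in human chess, where the widest clusters lie at the peak of the rating histogram. This paper asks what sets the width of the top, and why that width should control learning.

Existing theory answers neither question. The construction of long cycles in [1] does not describe how width varies with strength. The learning guarantees there assume a layered game, or a population that already contains a whole cluster. For the *Random Game of Skill*, the model that [1] offers for the geometry, the spread of skill in a cluster is bounded by twice the largest noise entry, but cluster sizes are not determined.

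More is known when all strategies are equally skilled. About half of them are then used at equilibrium [3, 4], and Zhou [5] gives the fluctuations for games with i.i.d. entries. Related equilibria in ecology were computed by the cavity method [6]. They were treated rigorously, for Gaussian interactions with self-regulation, in [7], where the exact support size is left open. Our setting has no self-regulation, the support is a vanishing fraction of the strategies, and we must follow order $n^{1/3}$ successive equilibria.

We make three contributions: i) we determine the profile of the Nash clustering for general sub-Gaussian results, including wins, draws and losses; ii) we prove matching bounds, up to constants, on the population size needed by the training rule tested in [1]; iii) we give a condition under which deterministic agents in a game tree obey the same law. Proofs are in Supplementary Materials A–E.

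## 2 The two-thirds law

We begin with a heuristic. Against a well-spread mixture of $k$ opponents, the luck in a strategy's results averages to about $\sigma/\sqrt k$. Luck can therefore compensate for a skill deficit of about $\sigma/(\lambda\sqrt k)$. This balance is familiar from antisymmetric ecological models [8]. A skill interval of that length contains about $np\sigma/(\lambda\sqrt k)$ strategies. Setting this number equal to $k$ gives $k\approx(np\sigma/\lambda)^{2/3}$.

The difficulty is that each cluster leaves some strong strategies behind and takes some weak ones early. These errors could accumulate. Our proof rests on three facts. Removing a cluster reveals nothing about the results among the remaining strategies. Each removal thins the skill density by a Gaussian distribution function. Finally, Gaussian isoperimetry prevents the resulting front from spreading.

## 3 Preliminaries

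**Definition 1.** A *noisy game of skill* has $n$ strategies with independent skills $S_i\in[0,1]$, drawn from a continuous positive density $p$. Its payoff matrix $P$ is antisymmetric. Given the skills, the entries above the diagonal are independent and uniformly sub-Gaussian, with

$$\mathbb E P_{ij}=K(S_i,S_j),\qquad \operatorname{Var}P_{ij}=\sigma^2(S_i,S_j).$$

On $[0,1]^2$, the function $K$ is antisymmetric and $C^1$ with $\partial_1K>0$, and $\sigma$ is continuous and positive. Writing $\lambda(s)=\partial_1K(s,s)$, the *width* at skill $s$ is

$$w(s)=\left(\frac{n\,p(s)\,\sigma(s,s)}{\lambda(s)}\right)^{2/3}.$$

The width is unchanged by reparametrising skill, so any compact interval can replace $[0,1]$. The definition covers Bradley–Terry tournaments and the Noisy Elo games of [1]. It also covers the Random Game of Skill with its Gaussian skills conditioned on any fixed bounded interval.

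An *equilibrium* of a set $R$ of strategies is a mixture $x$ on $R$ with $(Px)_i\le0$ for all $i\in R$. Start with $R_0=\{1,\dots,n\}$. The Nash cluster $\mathcal C_t$ is the support of the maximum-entropy equilibrium of $R_{t-1}$, and $R_t=R_{t-1}\setminus\mathcal C_t$.

The *level* of a mixture $x$ is the unique $s$ with $\sum_jK(s,S_j)x_j=0$. A cluster has the level of its equilibrium. When $K(s,s')=s-s'$, the level is the mixture's mean skill.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. Put $\psi_0=\Phi$ and $\psi_j(a)=\mathbb E(a+Z)_+^j/j!$. Then

$$\psi_1=a\Phi+\phi,\qquad (j+1)\psi_{j+1}=a\psi_j+\psi_{j-1}.$$

The equation $2\psi_3=\psi_1$ has a unique root $a_*\approx0.639$. Define

$$\kappa=\big(\psi_1(a_*)^2/\psi_2(a_*)\big)^{2/3}\approx1.012.$$

"With high probability" means with probability tending to one as $n\to\infty$, the model being fixed.

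## 4 Nash clusters trace the skill density

We first count the strategies used at equilibrium when skill is capped.

**Theorem 1.** *Fix $s\in(0,1]$. The support size of the maximum-entropy equilibrium of $\{i:S_i\le s\}$, divided by $w(s)$, converges in probability to $\kappa$.*

Our main result controls the successive clusters simultaneously.

**Theorem 2.** *Fix $s_0\in(0,1)$. With high probability, every Nash cluster $\mathcal C$ whose level $s$ is at least $s_0$ satisfies*

$$0.4\,w(s)\le|\mathcal C|\le1.1\,w(s).$$

*Moreover, every point of $[s_0,1]$ is within $O(n^{-1/3})$ of the level of a cluster.*

The constants $\kappa$, $0.4$ and $1.1$ do not depend on the model. For the truncated Random Game of Skill with skill variance parameter $\sigma_S^2$, the width is proportional to $n^{2/3}e^{-s^2/(3\sigma_S^2)}$, which is a spinning top. Noisy Elo games have uniform skills and hence constant width, consistent with their classification in [1] as games without a top.

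The shape can also be chosen freely. Fix $K$ and $\sigma$, and let $h$ be any continuous positive function. Sampling with $p(s)\propto h(s)^{3/2}\lambda(s)/\sigma(s,s)$ makes $w$ proportional to $h$. One and the same game can thus produce a top, a cylinder or an hourglass, although its expected results are perfectly transitive.

## 5 Width determines population size

Consider the training rule from the experiments of [1]. We take the population to consist of $k$ distinct strategies. A strategy outside it is *admissible* if its average payoff against the population is positive. At each step an oracle picks an admissible strategy, which replaces the oldest member. The *pessimistic oracle* picks the weakest admissible strategy, measured by mean payoff against all $n$ strategies.

**Theorem 3.** *There are constants $c,C>0$, depending only on $K$, $\sigma$ and the sub-Gaussian bound, with the following property. Fix $s\in(0,1)$ and let $w^*=\max_{[0,s]}w$. With high probability:*

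*(a) If $Cw^*\le k\le n/\log n$, then training reaches a population of mean skill above $s$ within $O(n)$ steps, for every initial population and every oracle.*

*(b) If $k\le cw^*$, then pessimistic training from the $k$ weakest strategies runs forever and never uses a strategy of skill above $s$.*

The constants $c,C$ do not depend on $p$. The threshold therefore follows the widest part of the profile that training has to cross.

## 6 From game trees to noisy games

Independence may seem unsuitable for deterministic agents. It can arise from the game tree, because different matches soon reach different histories.

Take a finite perfect-information game without chance moves, and a family of randomised policies indexed by skill. A *seeded agent* draws a move from its policy independently at every history, once and for all. It is then a pure strategy. This idealises the seeded search agents of [1].

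Let $P$ be the symmetrised table of $n$ seeded agents. Let $P'$ be the table obtained by using fresh randomness in every match. Given the skills, $P'$ has independent entries above the diagonal.

**Proposition 1.** *Suppose that no match ends during the first $2d$ plies, and that there every policy gives each move probability at most $\gamma$. Suppose also that, for each pair of skills, conditioning on those plies changes the law of the result by at most $\varepsilon$ in expected total variation. Then the laws of $P$ and $P'$, given the skills, differ by at most $n^4\gamma^d+n^2\varepsilon$ in total variation.*

If $P'$ is a noisy game of skill and this bound tends to zero, Theorems 1–3 hold for the pure strategies. For example, take the Parity Game of Skill of [1] with $d+1$ steps, where $d\ge5\log_2n$. Let agents flip or keep the bit uniformly at random for $d$ steps, and then guess correctly with probability $(1+2s)/4$. All the hypotheses hold, with $\gamma=1/2$ and $\varepsilon=0$.

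## 7 Conclusions

In noisy games of skill, one explicit function governs equilibrium supports, Nash clusters and the critical population size. It also makes testable predictions. Widths grow as $n^{2/3}$ with the number of agents, and shrink as $m^{-1/3}$ when each entry averages $m$ independent matches. An observed spinning top is therefore not, by itself, evidence that expected results are cyclic.

Three matters remain open. We have not proved that $|\mathcal C|/w$ converges for clusters deep in the clustering. We have not treated unbounded skills. We have also not verified the hypotheses of Proposition 1 for the nine games studied in [1].

# Supplementary Materials

We condition on the skills and assume, as holds with high probability, that their empirical distribution function is within $n^{-1/2}\log n$ of the true one. Constants $c,C$ depend only on the model and may change between uses. We use standard sub-Gaussian tools [10]: operator norm bounds, nets, symmetrisation, contraction and the Hanson–Wright inequality.

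## A Estimates for one equilibrium

Put $N=n^{2/3}$ and call $u_i=\sqrt N(1-S_i)$ the *depth* of strategy $i$. Write

$$\mu(I)=|I|/N,\qquad \langle x,y\rangle=N^{-1}\textstyle\sum_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle.$$

The vector $x_I$ equals $x$ on $I$ and zero elsewhere. Divide the depths into intervals of length between 1 and 2. The strategies in one interval form a *bin*, whose mass $\mu$ lies in $[c,C]$.

Let $A=(P-\mathbb EP)/\sqrt N$. Scale mixtures so that $\langle x,1\rangle=1$, and express their levels as depths. If $x$ has level $v$, then $b=(\mathbb EP)x/\sqrt N$ satisfies

$$b_i=\theta_i(v-u_i),\quad \theta_i\in[c,C],\qquad \langle x,b\rangle=0.\tag{1}$$

Here $\theta_i$ is an average of values of $\partial_1K$. For an equilibrium of $R$, the *slack* $r=-(b+Ax)$ is nonnegative on $R$ and zero on the support.

An equilibrium is *$T$-tame* if $\|x\|+\langle x,|u-v|\rangle\le T$. For fixed $T$, tameness gives $\theta_i=\lambda(s)+o(1)$ at bounded distance from $v$, where $s$ is the skill at depth $v$.

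**Lemma 1.** *Given $\mathcal C_1,\dots,\mathcal C_t$ and all entries involving their members, the entries within $R_t$ retain their original joint law. The same data determine the first $t$ equilibria.*

*Proof.* The maximum-entropy equilibrium has maximal support. Tucker's theorem [9] gives an equilibrium with $x_i+r_i>0$ for all $i\in R$. By antisymmetry, no equilibrium uses a strategy with positive slack against another equilibrium.

Hence $\mathcal C$ is the cluster of $R$ exactly when some mixture with support $\mathcal C$ has zero slack on $\mathcal C$ and positive slack on $R\setminus\mathcal C$. Neither this condition nor the resulting set of equilibria involves an entry within $R\setminus\mathcal C$. Induct on $t$. ∎

A similar separation for a single equilibrium is used in [5].

**Lemma 2.** *Put $H_B(x)=\langle|x|,(1+\operatorname{dist}(u,B))^{1/4}\rangle$. With high probability, for all bins $B$ and all vectors $x$:*

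*(a) $\|(Ax)_B\|\le C(\|x\|+H_B(x))$.*

*(b) $\mu\{i\in B:(Ax)_i\ge c\|x\|-CH_B(x)\}\ge c$.*

*(c) Every principal submatrix of $P$ has nullity at most $C\sqrt n$.*

*Proof.* Set $h_j=L(1+\operatorname{dist}(u_j,B))^{1/4}$ with $L\ge1$. For any vector $g$,

$$|\langle g,x\rangle|\le LH_B(x)+\|x\|\,\|(|g|-h)_+\|.\tag{2}$$

If the $g_j$ are uniformly sub-Gaussian, then $\mathbb E\|(|g|-h)_+\|^2\to0$ as $L\to\infty$, uniformly in $n$. If they are also independent, then $\mathbb E\exp\big(c\sum_j(|g_j|-h_j)_+^2\big)\le e^{CN}$.

(a) The block $A_{BB}$ has norm at most $C$, except with probability $e^{-N}$. For $y$ supported on $B$ with $\|y\|=1$, the coordinates of $g=A^\top y$ outside $B$ are independent and sub-Gaussian. Apply (2), the exponential bound, and a union bound over a $\frac12$-net of such $y$.

(b) We use the small-ball method [11]. Split $B$ into $m$ nearly equal parts, and fix a part $B'$. If $x$ vanishes on $B'$ and $\|x\|=1$, the variables $(Ax)_i$, $i\in B'$, are independent and centred. They have variance at least $c$ and bounded fourth moment. Each therefore exceeds $2c_1$ with probability at least $2c_1$, for a model constant $c_1$.

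Average over $B'$ the ramp function of $(Ax)_i$ that rises from 0 at $c_1$ to 1 at $2c_1$. Consider the largest deviation of this average from its mean, over such $x$ with $H_B(x)\le\delta$. By symmetrisation, contraction and (2), its expectation is at most

$$C_m\big(L\delta+\mathbb E\|(|g|-h)_+\|\big),$$

where $g=A^\top\xi$ for random signs $\xi$ on $B'$. Choose $L$ large and then $\delta$ small. By bounded differences, except with exponentially small probability, every such $x$ has $(Ax)_i\ge c_1$ on a fraction $c_1$ of $B'$.

Now let $x$ be any vector with $H_B(x)\le\delta\|x\|/2$. Some part has $\|x_{B'}\|\le\|x\|/\sqrt m$. Since $\|A_{B'B'}\|\le C\mu(B')^{1/2}$, the contribution of $x_{B'}$ has root mean square at most $C\|x\|/\sqrt m$ over $B'$. Taking $m$ to be a large constant proves (b) for this $x$. If $H_B(x)>\delta\|x\|/2$, then (b) follows from (a) and Markov's inequality after enlarging $C$.

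(c) The rank of an antisymmetric matrix is attained by a principal submatrix. Nullity $d$ thus gives disjoint sets $I,J$ with $|J|=d$ and $P_{JJ}=P_{JI}P_{II}^{-1}P_{IJ}$. No off-diagonal entry has an atom larger than $1-c$. The probability is therefore at most $3^n(1-c)^{d(d-1)/2}$. ∎

**Lemma 3.** *On the event of Lemma 2, there is a model constant $c_0>0$ with the following property. Let $L\ge1$. Suppose that some bin $B$ within distance $L$ of $v_0$ has $\mu(B\setminus R)\le c_0$, and that $\|(v_0-L-u)_+1_R\|\le c_0$. Then every equilibrium of $R$ is $CL$-tame and has level within $CL$ of $v_0$.*

*Proof.* Put $D_+=\langle x,(u-v_0)_+\rangle$ and $D_-=\langle x,(v_0-u)_+\rangle$. Then $D_-\le L+c_0\|x\|$. On $B$ we have $b_i\ge cD_+-CD_--CL$. Lemma 2(b) and Jensen's inequality give an $i\in B\cap R$ with

$$0\ge b_i+(Ax)_i\ge c\|x\|+cD_+-CD_--CL-C(L+D_++D_-)^{1/4}.$$

For small $c_0$ this yields $\|x\|+D_++D_-\le CL$. By (1), $|v-v_0|\le C(D_++D_-)$. ∎

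**Lemma 4.** *Fix $T,\eta,L_0$. There are $L,\delta>0$ such that, with high probability, every step $t$ whose equilibrium is $T$-tame, with level $v$, satisfies:*

*(a) $\mu(\mathcal C_t\cap B)\le C_T(1+\operatorname{dist}(v,B))^{-3/2}$ for all bins $B$, and $\mu(\mathcal C_t\cap\{|u-v|\le2T\})\ge1/(4T^2)$.*

*(b) $\|(v-L-u)_+1_{R_t}\|\le\eta$.*

*(c) The set $E=\{i\in R_{t-1}:|u_i-v|\le L_0,\ x_i\le\delta,\ r_i\le\delta\}$ has mass at most $\eta$.*

*Proof.* (a) On the support $|b_i|=|(Ax)_i|$, so the first bound follows from (1) and Lemma 2(a). At least half the weight of $x$ lies within $2T$ of $v$. Cauchy–Schwarz gives the second bound.

(b) Condition on $R=R_{t-1}$ using Lemma 1. Fix an integer $v_0$ and a set $J\subset R$ on which $h_i:=v_0-u_i\ge L-1$. Suppose that the step is tame, $v\ge v_0$, and all of $J$ survives. Then $x$ is an equilibrium of $R\setminus J$, with $\|x\|\le T$ and $(Ax)_i\le-ch_i$ on $J$.

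The equilibria of $R\setminus J$ are independent of the rows in $J$. They lie in the kernel of the submatrix on their maximal support, which has dimension $O(\sqrt n)$ by Lemma 2(c). Those of norm at most $T$ thus have an $n^{-10}$-net of size $e^{o(N)}$. On the event that this dimension bound holds and all $|P_{ij}|\le n$, the probability in question is at most $\exp(o(N)-2c_T\sum_Jh_i^2)$.

Summing over all $J$ with $\sum_Jh_i^2\ge\eta^2N$ gives at most

$$e^{o(N)-c_T\eta^2N}\prod_{i:\,h_i\ge L-1}\big(1+e^{-c_Th_i^2}\big).$$

This is exponentially small for large $L$. Sum over $t$ and $v_0$, and take $v_0=\lfloor v\rfloor$.

(c) We adapt the net argument for rectangular matrices [12]. Suppose $\mu(E)>\eta$. By (a), there is a window $W\supset E$ of bounded length around $v$ with $\mu(\mathcal C_t\setminus W)\le\eta/2$. Put

$$I=\mathcal C_t\setminus E,\qquad J=(\mathcal C_t\cap W)\cup E.$$

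Then $|J|-|I|\ge\eta N/2$. Below, $c',C'$ may depend on $T,\eta,L_0$ but not on $\delta$.

Since $\sum_\ell\ell^{-3/2}\log(e\ell)<\infty$, part (a) allows at most $e^{C'N}$ pairs $(I,J)$. With high probability, $A$ has norm at most $C'$ on $I\cup J$ for all of them. Hence $y=x_I$ satisfies $\|(b+Ay)_J\|\le C'\delta$. Here $b_J$ may be replaced by one of polynomially many deterministic vectors, by rounding $v$.

Also $\|y\|\le T$, $\langle y,1\rangle\ge\frac12$ and $\mu(I)\le C'$. Such vectors have a $\delta$-net of size $(C'/\delta)^{|I|}$, and each has at least $c'N$ coordinates in $[c',C']$.

For a net point, choose a set $F$ of $\lceil\min(c',\eta/8)N\rceil$ such coordinates. Condition on all entries except those between $J\setminus F$ and $F$. The variables $X_i=(b+Ay)_i$, $i\in J\setminus F$, are then independent. By Berry–Esseen, $\mathbb Ee^{-X_i^2/\delta^2}\le C'\delta$ for large $n$.

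The required inequality thus has probability at most $e^{C'N}\delta^{|J|-|F|}$. The full union bound is $e^{C'N}\delta^{\eta N/4}$, which tends to zero for small $\delta$. ∎

## B The law of one cluster

We first solve a regularised problem, by leave-one-out analysis [13] and fluctuation averaging [14]. The resulting equations are of the kind found in [6, 7].

**Lemma 5.** *Let $W$ be a set of $O(N)$ indices on which the off-diagonal entries of $A$ have variance $(1+o(1))/N$. Let $\beta\in\mathbb R^W$ be bounded and deterministic. Fix $\varepsilon>0$, let $x>0$ solve*

$$\varepsilon(x-1/x)=\beta+Ax\quad\text{on }W,\tag{3}$$

*and put $\tau=\|x\|$. There is a bounded random $\chi\ge0$ with the following property. Define $X_i>0$ by $(\varepsilon+\chi)X_i-\varepsilon/X_i=\beta_i+\tau Z$. For any fixed Lipschitz $\varphi$, each of*

$$\langle1,\varphi(\beta,x)-\mathbb E_Z\varphi(\beta,X)\rangle,\qquad \tau^2-\langle1,\mathbb E_ZX^2\rangle,\qquad \chi\tau^2-\tau\langle1,\mathbb E_ZXZ\rangle$$

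*exceeds a fixed tolerance in absolute value with probability $O(1/N)$.*

*Proof.* Here $|\cdot|$ and the dot product are Euclidean, and constants may depend on $\varepsilon$. The symbol $\prec$ denotes a bound up to a power of $\log N$ that fails with superpolynomially small probability.

The function $G(x)=\varepsilon(x-1/x)$ has $G'\ge\varepsilon$, and its inverse $g$ has bounded first and second derivatives. The map $G-A$ is maximal and strongly monotone. So (3) has a unique solution, which is $1/\varepsilon$-Lipschitz in $\beta$. The identity

$$\varepsilon\|x\|^2-\varepsilon\mu(W)=\langle\beta,x\rangle\tag{4}$$

bounds $\|x\|$ deterministically.

*Deleting a strategy.* Let $x^{(i)}$ be the solution with $i$ deleted, let $a$ be column $i$ of $A$, and put $f_i=-a\cdot x^{(i)}$. The vector $x_{-i}$ solves the deleted problem with $\beta+x_ia$ in place of $\beta$. Therefore

$$\varepsilon|x_{-i}-x^{(i)}|^2\le x_i\,a\cdot(x_{-i}-x^{(i)}),\qquad G(x_i)=\beta_i+f_i-a\cdot(x_{-i}-x^{(i)}).$$

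It follows that $x_i\le g(\beta_i+f_i)$. Since $f_i$ is sub-Gaussian, $|x-x^{(i)}|$ has bounded moments and is $\prec1$.

*Linear response.* In the deleted problem put $D=\operatorname{diag}(1/G'(x^{(i)}))$ and $J=(D^{-1}-A)^{-1}$. Then $\|J\|\le1/\varepsilon$, and $J$ is independent of $a$. The coordinates of $q=x_i(I+AJ)a$ are $\prec N^{-1/2}$. Taylor expansion gives

$$\tilde x:=g\big(G(x^{(i)})+q\big)=x^{(i)}+x_iJa+e,\qquad |e|\prec N^{-1/2}.$$

As $G(\tilde x)-A\tilde x=\beta+x_ia-Ae$, we get $|x_{-i}-\tilde x|\prec N^{-1/2}$. Hanson–Wright gives $a\cdot Ja=N^{-1}\operatorname{tr}J+o(1)$.

Let $D_0,J_0$ be the corresponding matrices of the full problem, and set $\chi=N^{-1}\operatorname{tr}J_0\ge0$. Padding $D$ and $J$ with zeros, we have

$$J_0-J=(I+J_0A)(D_0-D)(I+AJ).$$

Since $1/G'$ is Lipschitz, $|\operatorname{tr}(J_0-J)|\prec\sqrt N$. Thus, uniformly in $i$,

$$G(x_i)+\chi x_i=\beta_i+f_i+o(1)(1+x_i).\tag{5}$$

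*Averaging.* Let $h(\beta,f)$ grow at most quadratically in $f$, with local Lipschitz constant $O(1+|f|)$. Let $\mathbb E_i$ integrate out row $i$. Put $Q_i=1-\mathbb E_i$ and $\xi_i=Q_ih(\beta_i,f_i)$. The $Q_i$ are commuting orthogonal projections, so

$$\mathbb E\xi_i\xi_j=\mathbb E(Q_j\xi_i)(Q_i\xi_j).$$

Deleting $j\ne i$ changes $f_i$ by $a\cdot(x^{(i)}-x^{(ij)})$, which is $O(N^{-1/2})$ in $L^4$. Hence $Q_j\xi_i=O(N^{-1/2})$ in $L^2$, and $\mathbb E\langle1,\xi\rangle^2=O(1/N)$.

We have $\max_jx^{(i)}_j\prec1$ and $\|x^{(i)}\|=\tau+o(1)$. The central limit theorem therefore gives $\mathbb E_ih(\beta_i,f_i)=\mathbb E_Zh(\beta_i,\tau Z)+o(1)$.

Combine this with (5) and Chebyshev's inequality, using a finite grid of values of $\chi$. This proves the first two assertions. The third follows in the same way from $\langle x,Ax\rangle=0$, because $\|Ax-(f-\chi x)\|=o(1)$. ∎

**The front.** Fix $T$ and $s_0$. Let $v_t$ be the level of $\mathcal C_t$, and call $\bar v_t=\max(0,v_1,\dots,v_t)$ the *front*. Call $t\ge0$ *regular* if the first $t$ steps are $T$-tame and the front has skill at least $s_0/2$. For regular $t$ the following hold, with constants depending on $T$.

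- **(F1)** Each unit interval contains $O(1)$ of $v_1,\dots,v_t$. This follows from Lemma 4(a), since clusters are disjoint. In particular $t=O(\sqrt N)$.
- **(F2)** A bin at depth $\bar v_t+\ell$ has lost mass $O(\ell^{-1/2})$. This follows by summing Lemma 4(a) using (F1).
- **(F3)** The norm $\|(\bar v_t-L-u)_+1_{R_t}\|$ tends to zero as $n\to\infty$ and then $L\to\infty$. This is Lemma 4(b) at the step attaining the front.
- **(F4)** $|v_{t+1}-\bar v_t|=O(1)$. This follows from (F2), (F3) and Lemma 3.

When the front has skill $s$, we pass to *local units*. We take $N=w(s)$ and $u_i=np(s)(s-S_i)/N$, and divide $P$ by $\sigma(s,s)$. This moves the front to zero and changes all scales by factors in $[c,C]$. On bounded windows, the full set of strategies now has density $1+o(1)$, the entries of $A$ have variance $(1+o(1))/N$, and tame equilibria have $b=v-u+o(1)$.

**The good event.** After each regular $t$, solve (3) on $W=R_t\cap\{|u|\le L\}$ with $\beta=v_0-u$. Call the solution $x'$, extended by zero. Here $v_0$ is rational, and $L$ and $1/\varepsilon$ are integers. By Lemma 1, Lemma 5 applies conditionally on the past.

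Given the entries within $W$, the variables $(Ax')_i$, $i\in R_t\setminus W$, are independent and sub-Gaussian with parameter $C\|x'\|$. By Chebyshev's inequality, the quantities

$$\|(Ax'-cu)_+1_{R_t\cap\{u>L\}}\|^2,\qquad \|(Ax')1_{R_t\cap\{u<-L\}}\|^2\tag{6}$$

are within any fixed tolerance of their conditional means, except with probability $O(1/N)$.

There are only $O(\sqrt N)$ regular times, so each assertion holds at all of them with high probability. We need countably many parameters, test functions and tolerances. A diagonal choice gives events $\Omega_n$, of probability tending to one, on which each of these assertions and those of Section A hold for large $n$. From now on we argue along arbitrary sequences of outcomes in $\Omega_n$, and pass to subsequences freely.

**Lemma 6.** *Take regular times $t\ge1$, in the local units of time $t-1$. Suppose that $v_t\to v$ and that $N^{-1}\sum_{i\in R_{t-1}}\delta_{u_i}\to\rho(u)\,du$ on bounded intervals. Then there is $\tau\in(0,\infty)$ such that, with $a=(v-u)/\tau$, the cluster has limiting density $\rho\,\Phi(a)$. Its mass tends to $M=\int\rho\,\Phi(a)\,du$, and*

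$$2\int\rho\,\psi_2(a)\,du=M,\qquad \tau\int\rho\,\psi_1(a)\,du=\sqrt M.\tag{7}$$

*Proof.* Let $x$ be the equilibrium and $r$ its slack. The bound on $\|x\|$ prevents its weight from concentrating at $v$. By (1), $\langle x,(v-u)_+\rangle$ is then bounded below. Cauchy–Schwarz and (F3) give

$$0<\int\rho\,(v-u)_+^2\,du<\infty.$$

By (F2), the averages of $\rho$ over unit intervals tend to one at $+\infty$.

For $v_0$ near $v$, put $\beta=v_0-u$ and

$$F_L(\alpha)=\int_{-L}^L\rho\,\beta\,\psi_1(\alpha\beta)\,du.$$

For large $L\le\infty$, this function is strictly increasing, negative near zero and positive for large $\alpha$. Write its root as $1/\tau_L(v_0)$. By dominated convergence, $\tau_L\to\tau_\infty$, and $\tau_\infty$ is continuous in $v_0$.

*Removing the regularisation.* Fix rational $v_0$ and large finite $L$, and let $n\to\infty$ in Lemma 5. In this paragraph norms refer to the product of $\rho\,du$ on $[-L,L]$ and the law of $Z$. With $\gamma=\chi+\varepsilon$ we obtain

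$$\tau=\|X\|,\qquad \chi\tau=\langle X,Z\rangle,\qquad 0\le X-(\beta+\tau Z)_+/\gamma\le\sqrt{\varepsilon/\gamma}.$$

These relations give $\chi\le\sqrt{2L}$, $\gamma\ge\|(\beta/\tau+Z)_+\|$ and $\tau\ge\|\beta_+\|/\gamma$. As $\varepsilon\to0$, therefore, $\gamma$ stays in a compact subset of $(0,\infty)$ and $1/\tau$ stays bounded.

At any limit point $(\alpha,\gamma)$ of $(1/\tau,\gamma)$, we have $X/\tau\to(\alpha\beta+Z)_+/\gamma$. The first two relations become

$$\gamma^2=2\int_{-L}^L\rho\,\psi_2(\alpha\beta)\,du=\int_{-L}^L\rho\,\Phi(\alpha\beta)\,du.$$

Since $2\psi_2(a)=\Phi(a)+a\psi_1(a)$, this says $\alpha F_L(\alpha)=0$. Dividing (4) by $\tau$ gives $F_L(\alpha)\ge0$, whereas $F_L(0)<0$. Hence $\alpha=1/\tau_L$.

Put $r'=\varepsilon/x'$ on $W$ and $Y=\beta/\tau_L+Z$. We have shown that, at depth $u$, the pair $(x',r')$ has limiting law

$$(\tau_LY_+/\gamma,\ \tau_LY_-).\tag{8}$$

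As $L\to\infty$, the limit of $\langle x',1\rangle$ tends to the continuous function

$$\Lambda(v_0)=\frac{\tau_\infty\int\rho\,\psi_1(\beta/\tau_\infty)\,du}{\big(\int\rho\,\Phi(\beta/\tau_\infty)\,du\big)^{1/2}}.$$

*Comparison with the equilibrium.* Antisymmetry of $A$, (1) and (4) give the exact identity

$$\begin{aligned}\langle x',r\rangle+\langle x_W,r'\rangle={}&\langle x'-x_W,\beta-b\rangle+\varepsilon\big(\langle x,x'\rangle-\|x'\|^2+\mu(W)\big)\\&+\langle x_{W^c},b+Ax'\rangle.\end{aligned}\tag{9}$$

Let $n\to\infty$, then $\varepsilon\to0$, then $L\to\infty$. The first term on the right tends to $(v_0-v)(\Lambda(v_0)-1)$, and the second tends to zero.

The third is at most $\|x\|\,\|(b+Ax')_+1_{R_{t-1}\setminus W}\|$, and this bound tends to zero. Indeed, $b\le-cu$ for $u>L$, while (F3) controls both $b$ and the remaining mass on $u<-L$. The conditional means in (6) tend to zero because the limits $\tau_L$ of $\|x'\|$ are bounded.

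The left side of (9) is nonnegative. Taking $v_0$ on both sides of $v$ shows $\Lambda(v)=1$. This proves (7) with $\tau=\tau_\infty(v)$. Taking $v_0$ close to $v$ also makes the left side of (9) arbitrarily small.

*Identifying the support.* Fix a bounded window and $\eta>0$. By Lemma 4(c) and (8), there are $\delta,\delta'>0$ such that, outside mass $2\eta$ in the window,

$$\max(x_i,r_i)>\delta,\qquad \max(x_i',r_i')>\delta'.$$

By (9) and Markov's inequality, we can arrange that $x_i'r_i<\delta\delta'$ and $x_ir_i'<\delta\delta'$ outside a further mass $\eta$.

Consider any remaining index. If $x_i'>\delta'$, then $r_i<\delta$, so $x_i>0$. Otherwise $r_i'>\delta'$, so $x_i<\delta$, which forces $r_i>0$ and $x_i=0$. Thus the cluster agrees with $\{x'>\delta'\}$ outside mass $3\eta$. Letting $\eta,\delta'\to0$ in (8) gives the density $\rho\,\Phi(a)$. The tail bound in Lemma 4(a) gives convergence of the total mass. ∎

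## C Proofs of Theorems 1 and 2

The derivative of $\psi_3$ with respect to $\psi_1$ is

$$\psi_2/\psi_0=\tfrac12\,\mathbb E[(a+Z)^2\mid a+Z>0],$$

which increases with $a$. So $\psi_3$ is a convex function of $\psi_1$, and $\psi_3/\psi_1$ increases from $0$ to $\infty$. We need the following values, obtained from the recurrence in Section 3.

| $a$ | $\psi_1(a)$ | $\psi_3(a)/\psi_1(a)$ |
|---|---|---|
| $-0.5$ | $0.1977\ldots$ | $0.2450\ldots$ |
| $0.65$ | $0.8053\ldots$ | $0.5035\ldots$ |

**Lemma 7.** *Let $\rho$ be the distribution function of a finite random variable $U=\sup_l(v_l+\tau_lZ_l)$, where the $Z_l$ are independent standard normals and $\tau_l\ge0$. Let $(v,\tau,M)$ satisfy (7), with $0<M=\int\rho\,\Phi(a)\,du<\infty$. Then:*

*(a) $\pi/2\le\tau^2M\le2$.*

*(b) $M<1.095$.*

*(c) If $\sup_l\tau_l\le1.008\,\tau$, then $\tau<1.93$.*

*Proof.* Put $D=v+\tau Z-U$, with $Z$ independent of $U$. By Fubini's theorem, the hypotheses become

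$$\mathbb ED_+=M,\qquad \mathbb ED_+^2=2\sqrt M,\qquad \mathbb ED_+^3=3\tau^2M.\tag{10}$$

(a) Let $Y$ have density $f(y)=\tau\Pr(D>\tau y)/M$ on $(0,\infty)$. Then $\mathbb EY^2=1$ and $(\mathbb EY)^2=1/(\tau^2M)$. Moreover,

$$f(y)\propto\int\rho(v-\tau a)\,\phi(y-a)\,da.$$

The function $\rho$ is a product of log-concave functions, so $f$ is log-concave. The standard inequality $\mathbb EY^2\le2(\mathbb EY)^2$ for nonnegative log-concave variables gives the upper bound.

The ratio $f/\phi$ is a mixture of exponentials, hence convex. So the set where $f<2\phi$ is an interval. Choose $\alpha_0,\alpha_1$ so that $y-\alpha_0-\alpha_1y^2$ is nonnegative on that interval and nonpositive elsewhere on $(0,\infty)$. Since $f-2\phi$ integrates both $1$ and $y^2$ to zero, we get $\mathbb EY\le\sqrt{2/\pi}$. This is the lower bound.

(b) Put $q=M/\tau$ and $V=(v-U)/\tau$. By (10), $q=\mathbb E\psi_1(V)=2\mathbb E\psi_3(V)$. If $\psi_1(a)=q$, Jensen's inequality gives $2\psi_3(a)\le\psi_1(a)$. The table yields $q<0.806$. Hence $M^3=q^2\tau^2M<1.3$.

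(c) As a function of the normal variables, $D$ is Lipschitz with constant $\theta=1.42\,\tau$. The Gaussian isoperimetric inequality [16] implies that $\Phi^{-1}(\Pr(D\le y))-y/\theta$ is nondecreasing.

Choose $D'=\theta(a+Z)$ with $\mathbb ED'_+=M$. Then $\Pr(D>y)-\Pr(D'>y)$ has integral zero over $(0,\infty)$, and it can change sign only from positive to negative. Therefore $\mathbb ED_+^3\le\mathbb E(D'_+)^3$. By (10),

$$\frac{\psi_3(a)}{\psi_1(a)}\ge\frac{\tau^2}{2\theta^2}>0.247.$$

So $a>-0.5$ and $q=1.42\,\psi_1(a)>0.28$. Finally, $\tau^3=\tau^2M/q<7.15<1.93^3$. ∎

**Proof of Theorem 2.** Fix $T$, to be chosen below. Take any sequence of regular times $t$, in the local units of time $t$. By (F1) and (F4), the level $v_{t-j}$ and the front $\bar v_{t-j}$ are bounded for each fixed $j$, and tend to $-\infty$ as $j\to\infty$.

Pass to a subsequence on which $t$ is constant or tends to infinity. Arrange also that, for each $j$, the level $v_{t-j}$ converges to some $v_{-j}$ and $R_{t-j}$ has a limiting density $\rho_{-j}$. Lemma 6 gives

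$$\rho_{-j}(u)=\rho_{-j-1}(u)\,\Phi\big((u-v_{-j})/\tau_{-j}\big).$$

If $t\to\infty$, then (F2) shows that $\rho_{-j}\to1$ locally in $L^1$ as $j\to\infty$. Hence $\rho_{-j}$ is the distribution function of $\sup_{l\ge j}(v_{-l}+\tau_{-l}Z_l)$. If $t$ is constant, the same holds with one additional constant term, marking the top of the skill range. Lemma 7 therefore applies to every limiting step.

Lemma 4(a) bounds the masses $M_{-j}$ from below. By Lemma 7(a), $\sup_j\tau_{-j}$ is finite. Apply Lemma 7(c) to steps that approach this supremum. We obtain, for all $j$,

$$\tau_{-j}\le1.93,\qquad 0.42<\frac{\pi}{2\cdot1.93^2}\le M_{-j}<1.095.\tag{11}$$

These bounds do not depend on $T$. We now use them to show that the next step is tame.

For each limiting step, (7) gives $\int\rho\,(v-u)_+^2\,du\le\tau^2M\le2$. The removed density is also at most $\Phi((v-u)/2)$ for $u>v$. So each step removes mass at least $0.2$ within distance 10 of its level. The number of limiting levels in a unit interval is therefore bounded by an absolute constant. As the front is at zero,

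$$\rho_0(u)\le\Phi(u/2)\quad(u<0),\qquad 1-\rho_0(u)\le C\sum_{l\ge0}\Phi\big(-(u+l)/2\big)\quad(u>0).$$

Together with (F3), this verifies the hypotheses of Lemma 3 for $R_t$ and large $n$, with an $L$ that depends only on the model. Step $t+1$ is thus $T_0$-tame, for a model constant $T_0$ independent of $T$.

Now choose $T=T_0$. The sequence of outcomes and times was arbitrary. So for large $n$, on $\Omega_n$, every regular time is followed by a tame step. Time zero is regular. By induction, all steps are tame up to and including the one at which the front passes skill $s_0/2$.

After that step no strategy of skill at least $s_0$ remains. A single one would contribute at least $s_0^2/9$ to the squared norm in Lemma 4(b). Every cluster of level at least $s_0$ therefore occurs at a regular time. The size bounds follow from (11), since $N=w(s)$ in local units. The assertion about levels follows from (F4). ∎

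**Proof of Theorem 1.** Given their number, the strategies of skill at most $s$ form a noisy game of skill with the same width, up to a factor $1+o(1)$. So it suffices to treat the first cluster.

For that cluster $U$ is constant. With $a=(v-U)/\tau$, equation (10) reads

$$M=\tau\psi_1(a),\qquad \sqrt M=\tau^2\psi_2(a),\qquad 2\psi_3(a)=\psi_1(a).$$

Hence $a=a_*$ and $M=\kappa$ along every convergent subsequence. ∎

## D Proof of Theorem 3

In this section $c,C$ do not depend on $p$ or $s$. Put $p^*=\max_{[0,s]}p$, so that $w^*\asymp(np^*)^{2/3}$.

### D.1 Large populations progress

*An admissible strategy exists.* Suppose the population has mean skill at most $s$. A fixed positive fraction of all strategies then has expected payoff against it bounded away from zero. Since $\|P-\mathbb EP\|\le C\sqrt n$, noise cancels this advantage for only $O(n/k)$ of them. As $k=o(n)$, one of the others is admissible.

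*A change of scale.* Fix a small absolute constant $\varepsilon$. For large $\theta$, depending only on $K$ and $\varepsilon$,

$$K(\ell+d,\ell)/\lambda(\ell)\ge y-\varepsilon|y|,\qquad y=(1-e^{-\theta d})/\theta.\tag{12}$$

For small $|d|$ this follows from uniform differentiability and $y\le d$. For the remaining $d$, use $y\le1/\theta$ when $d>0$, and $y\le-\theta d^2/2$ when $d<0$.

Replace each skill $S$ by $f(S)=(1-e^{-\theta S})/\theta$. In the new scale, (12) holds with $y=d$, and densities change by bounded factors. By concavity, a population whose old mean is at most $s$ has new mean at most $f(s)$.

*The recursion.* Let $y_t$ be the skill added at time $t$, with the initial population at times $1-k,\dots,0$. For the population at times $t-k,\dots,t-1$, let $m_t$ be its mean skill, $d_t$ its mean absolute deviation and $\ell_t$ its level. Let $e_t$ be the noise in the newcomer's average payoff against it.

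Averaging (12) over the population gives $m_t-\ell_t\le2\varepsilon d_t$. Admissibility gives $y_t\ge\ell_t-C|e_t|$. Thus $\zeta_t=y_t-m_t$ satisfies

$$(\zeta_t)_-\le2\varepsilon d_t+C|e_t|.\tag{13}$$

Divide time into blocks of length $k$, with the initial population as block 0. Suppose the old mean stays at most $s$ through blocks $1,\dots,J$. Let $D_j$ be the average distance of the skills in blocks $j-1$ and $j$ from the mean of block $j-1$. For $t$ in block $j$ we have $d_t\le4D_j$.

Put $\delta=k/(np^*)=o(1)$. An interval of radius $c\delta$ about a point of $[0,f(s)]$ contains at most $k/2$ strategies. Since a population has distinct members,

$$D_j\ge c\delta.\tag{14}$$

*Stability.* For an absolute constant $C_1$,

$$\sum_jD_j\le C_1\Big(1+k^{-1}\sum_t|\zeta_t|\Big).\tag{15}$$

To see this, first take $\zeta=0$. Each of $y_1,\dots,y_k$ is a convex combination of the initial values, giving $y_{-l}$ weight at least $(k-l)/k^2$. These common weights total at least $\frac12$, so the range halves every $k$ steps.

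A unit impulse in $\zeta$ produces one value 1, followed by values in $[0,e/k]$ whose range halves in the same way. It contributes $O(1/k)$ to $\sum_jD_j$. Each $D_j$ is a seminorm, so superposition proves (15).

*Noise.* With high probability, for every run and every such block $j$,

$$k^{-1}\sum_{t\in\text{block }j}|e_t|\le Ck^{-1/2}(D_j/\delta)^{1/2}.\tag{16}$$

Take centres $m$ on a $\delta$-grid in $[0,f(s)]$. Each satisfies $\sum_ie^{-|S_i-m|/\delta}\le Ck$ for large $n$. For disjoint sets $I,I'$ of size at most $a\le k$, put

$$h=a\log(Ck/a)+\sum_{i\in I\cup I'}|S_i-m|/\delta+\log n.$$

The sum of $\exp(-\sum_I|S_i-m|/\delta)$ over sets $I$ of size at most $a$ is at most $(Ck/a)^a$. A sub-Gaussian union bound over $k,m,a,I,I'$ and row signs therefore gives

$$\sum_{i\in I}\Big|\sum_{i'\in I'}(P-\mathbb EP)_{ii'}\Big|\le Ca\sqrt h.$$

The pairs of times entering (16) form two triangles. As in [15], split each into rectangles by repeated halving. At depth $l$ there are $O(2^l)$ rectangles with sides at most $a=\lceil k2^{-l}\rceil$, and each time occurs in $O(1)$ of them. The strategies in a rectangle are distinct, since any $k+1$ consecutive strategies in a run are distinct.

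Take $m$ nearest to the mean of block $j-1$. The values of $h$ at depth $l$ sum to at most $C(k(l+1)+kD_j/\delta+2^l\log n)$. By Cauchy–Schwarz, that depth contributes at most

$$Ck^{3/2}2^{-l/2}(l+1+D_j/\delta)^{1/2}+Ck\sqrt{\log n}.$$

Sum over the $O(\log k)$ depths, use (14), and divide by $k^2$. This proves (16).

*Conclusion.* Telescoping gives $\sum_t\zeta_t\le k$, so $\sum_t|\zeta_t|\le k+2\sum_t(\zeta_t)_-$. Combining (13)–(16),

$$\sum_jD_j\le2C_1+\Big(16C_1\varepsilon+\frac{C}{\delta\sqrt k}\Big)\sum_jD_j.$$

Take $\varepsilon=1/(64C_1)$. Since $\delta\sqrt k\asymp(k/w^*)^{3/2}$, the bracket is at most $\frac12$ once $k/w^*$ is large enough. Then $\sum_jD_j\le4C_1$. By (14), the number of steps is $Jk=O(np^*)$. ∎

### D.2 Small populations are trapped

Return to the original skill scale. Choose $s_1\in(0,s]$ such that $p\ge p^*/2$ on an interval ending at $s_1$. For a small constant $c_1$, put $r=c_1/\sqrt{\max(k,\sqrt n)}$. Call the strategies with skill in $[s_1-2r,s_1-r]$ *candidates*. Their number $H$ has order $np^*r$. We can make $H/k$ as large as we wish by taking $k/w^*$ small.

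We claim that, with high probability, every set $Q$ of $k$ strategies of skill at most $s_1$ has an admissible candidate. Let $\Delta$ be the mean of $s_1-S_i$ over $Q$. At least $H/2$ candidates lie outside $Q$. Their average payoffs against $Q$ are independent, with mean at least $c\Delta-Cr$, and with variance and squared sub-Gaussian parameter of order $1/k$. For small $c_1$, each is positive with probability at least $c$.

If $k<\sqrt n$, then $H$ has order $n^{3/4}$, and the union bound $n^ke^{-cH}$ suffices.

If $k\ge\sqrt n$, group the sets by $j=\max(1,\lceil\Delta/r\rceil)$. Using the sub-Gaussian tail for large $j$, all candidates fail with probability at most $e^{-cjH}$. The number of sets in group $j$ is at most

$$\frac{e^k}{k!}\Big(\sum_{S_i\le s_1}e^{-(s_1-S_i)/(jr)}\Big)^k\le(CjH/k)^k.$$

When $H/k$ is large, the union bound over $j$ and $k$ tends to zero. This proves the claim.

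Mean payoff against all strategies orders skills correctly up to an error $O(\sqrt{\log n/n})=o(r)$. So any strategy no stronger than a candidate has skill at most $s_1$. The $k$ weakest strategies have skill $o(1)$. By induction, the pessimistic oracle always has a move and always chooses a skill at most $s_1$. ∎

## E Proof of Proposition 1

Two distinct matches have different agents in at least one seat. While their histories agree, those two agents use independent fresh draws at each of their turns. The draws coincide with probability at most $\gamma$. Hence all matches have distinct histories after $2d$ plies, except with probability at most $n^4\gamma^d$.

Condition on these histories. When they are distinct, the continuations use disjoint sets of draws. The results are then independent, each with its conditional law given its own opening. Total variation between product measures is at most the sum over factors. Replacing each conditional law by the unconditional one therefore costs at most $n^2\varepsilon$ in expectation, and yields the law of $P'$. ∎
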